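\documentclass[a4paper,12pt]{amsart}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\uarg}{\,\cdot\,}
\newcommand{\bPhi}{\bar{\Phi}}
\newcommand{\abcmcmc}{\textsc{abc}-\textsc{mcmc}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algo}[theorem]{Algorithm}

\begin{document}

\title[On the gain of post-corrected ABC-MCMC over rejection sampling]
{On the gain of post-corrected approximate Bayesian computation
Markov chain Monte Carlo over rejection sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
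\keywords{Acceptance rate, approximate Bayesian computation, asymptotic
variance, hypercontractivity, Markov chain Monte Carlo, tolerance choice}

\begin{abstract}
Approximate Bayesian computation Markov chain Monte Carlo may be run with an
inflated tolerance, tuned to give an acceptance rate $\alpha$, and then
corrected to the tolerance of interest. We ask how much this can gain over
rejection sampling from the prior. With the simple cut-off, the gain is at
most of order $\alpha^{-(1+2\kappa)}$, where $\kappa$ is a signal-to-noise
ratio of the model. The bound holds for every proposal, summary statistic and
distance, and does not involve the dimension $d$. In a Gaussian model we find
the exact limit of the best gain, which shows that the exponent is sharp.
There, the best gain at a fixed acceptance rate is bounded for simple
cut-offs, exponential in $d^{1/2}$ for log-concave kernels, and exponential in
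$d$ for general kernels. Under a flat prior we determine the exponential
trade-off between acceptance rate and variance: the optimal variance exponent
requires an acceptance rate as small as about $0.79^d$. We also give one
cut-off whose variance is within a logarithmic factor of that of the best
tolerance.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Let $\theta\in\mathsf{T}\subset\R^d$ be a parameter with prior density $\pr$,
and suppose that the observation model $g(\uarg\mid\theta)$ can be simulated
but not evaluated. Approximate Bayesian computation replaces the posterior
given the data $y^*$ by the pseudo-posterior
\begin{equation}
  \pi_\epsilon(\theta)=\pr(\theta)L_\epsilon(\theta)/c_\epsilon,
  \qquad
  L_\epsilon(\theta)=g(A_\epsilon\mid\theta),
  \qquad
  A_\epsilon=\{y: T(y)\le\epsilon\}.
  \label{eq:post}
\end{equation}
Here $T(y)\ge0$ measures the dissimilarity between $y$ and $y^*$, usually
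through summary statistics, $\epsilon$ is the tolerance, and $c_\epsilon>0$ is
the normalising constant.

Rejection sampling needs on average $1/c_\epsilon$ simulations per draw from
$\pi_\epsilon$. When the prior is far from the posterior, the Markov chain of
Marjoram et al.\ (2003) is expected to do much better, because it simulates at
plausible parameter values. Wegmann et al.\ (2009) and Vihola and Franks
(2020) run this chain with a larger tolerance $\delta$, and retain the states
which fall within $\epsilon$. The latter authors select $\delta$
automatically, by driving the acceptance rate to a target such as
$\alpha_*=0.1$. They bound the resulting asymptotic variance from above in
terms of that of the direct chain, and point out that optimal scaling theory
(Roberts et al., 1997; Sherlock et al., 2015) does not determine $\alpha_*$.

This tuning rule raises a question which does not seem to have been
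considered. Once the acceptance rate is fixed, how much can the post-corrected
chain gain over the rejection sampler that it is meant to replace?

We show in Section \ref{sec:bound} that, for a wide class of models, the gain
is bounded by a power of $1/\alpha_*$, whatever the proposal, the summaries
and the dimension. The reason is that two data sets simulated at nearby
parameters can often fall in $A_\delta$ together only if $A_\delta$ has a large
prior predictive probability. In Section \ref{sec:gauss} we show that the
bound is sharp, and that the gain forgone by fixing the acceptance rate is
exponentially large in Gaussian models. The loss depends on the shape of the
cut-off, and Section \ref{sec:universal} gives a cut-off which avoids the
choice of $\delta$.

\section{Gain over rejection sampling}
\label{sec:gain}

The target \eqref{eq:post} is regarded as given throughout. The simulation
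phase may use any kernel $w(y)\in[0,1]$ which is bounded away from zero on
$A_\epsilon$. The usual choice is $w(y)=\phi(T(y)/\delta)$, with a
non-increasing cut-off function $\phi$. We write
$\mu(\ud\theta,\ud y)=\pr(\theta)\ud\theta\,g(\ud y\mid\theta)$, denote its
$y$-marginal by $m$, and assume that $c_w=m(w)$ is finite, which is automatic
for a proper prior. Let $q$ be a proposal density.

\begin{algo}[\abcmcmc($w$)]
\label{alg:mcmc}
Given the state $(\Theta_{k-1},Y_{k-1})=(\theta,y)$:
\begin{enumerate}[(i)]
\item Generate $\theta'\sim q(\theta,\uarg)$ and then
  $y'\sim g(\uarg\mid\theta')$.
\item Let $(\Theta_k,Y_k)=(\theta',y')$ with probability
  \[
    \min\bigg\{1,\frac{\pr(\theta')q(\theta',\theta)w(y')}
    {\pr(\theta)q(\theta,\theta')w(y)}\bigg\},
  \]
  and let $(\Theta_k,Y_k)=(\theta,y)$ otherwise.
\end{enumerate}
\end{algo}

The chain is reversible with respect to $\tilde\pi_w=w\mu/c_w$, and we denote
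its stationary acceptance rate by $\alpha_w$. For a function $f$ with
$0<\var_{\pi_\epsilon}(f)<\infty$, the post-corrected estimator of
$\pi_\epsilon(f)$ is $\sum_kU_kf(\Theta_k)/\sum_kU_k$, where
$U_k=1(Y_k\in A_\epsilon)/w(Y_k)$. Put $\bar f=f-\pi_\epsilon(f)$. The
asymptotic variance of the estimator is
\[
  \sigma_w^2(f)=\Big(\frac{c_w}{c_\epsilon}\Big)^2
  \lim_{n\to\infty}\frac1n
  \var\bigg(\sum_{k=1}^nU_k\bar f(\Theta_k)\bigg)\in[0,\infty],
\]
calculated for the stationary chain (cf.\ Franks and Vihola, 2020). The
corresponding quantity for rejection sampling is
$\var_{\pi_\epsilon}(f)/c_\epsilon$. Both methods use one simulation per
iteration, so we compare them as follows.

\begin{definition}
\label{def:gain}
The gain of \abcmcmc($w$) is
$G_w(f)=\var_{\pi_\epsilon}(f)/\{c_\epsilon\sigma_w^2(f)\}$.
\end{definition}

The simple cut-off is $w=1_{A_\delta}$ with $\delta\ge\epsilon$, and in this
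case we replace the subscript $w$ by $\delta$. Because $T$ is arbitrary,
$A_\delta$ may be any measurable set containing $A_\epsilon$. We assume that
\[
  \ell=\sup_\theta L_\epsilon(\theta)<1,
  \qquad\text{and write}\qquad M=(1+\ell)/(1-\ell).
\]
The factor $M$ accounts for antithetic proposals. It is close to one when
$A_\epsilon$ is hard to hit from every $\theta$, which is the usual situation.

\section{Bounds in terms of the acceptance rate}
\label{sec:bound}

Our conditions concern only the prior and the simulator. We write
$\Ent(u)=\pr(u\log u)-\pr(u)\log\pr(u)$, where $\pr(u)=\int\pr(\theta)
u(\theta)\ud\theta$.

\begin{assumption}
\label{a:model}
There are constants $C,J\in(0,\infty)$ such that:
\begin{enumerate}[(i)]
\item The prior is proper, and satisfies the logarithmic Sobolev inequality
  $\Ent(u^2)\le2C\,\pr(|\nabla u|^2)$ for all bounded Lipschitz $u$.
\item The laws $g_\theta=g(\uarg\mid\theta)$ are mutually absolutely
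  continuous, and for all $\theta,\theta'\in\mathsf{T}$ and $p>1$,
  \[
    \int(\ud g_\theta/\ud g_{\theta'})^p\,\ud g_{\theta'}
    \le\exp\{p(p-1)J|\theta-\theta'|^2/2\}.
  \]
\end{enumerate}
\end{assumption}

Condition (i) holds for $N(0,CI)$, for strongly log-concave priors and for
uniform priors on boxes, and is preserved under products (Bakry et al., 2014).
Condition (ii) is a bound on R\'enyi divergences, of the kind used by Bun and
Steinke (2016) in differential privacy. It holds for $N(F(\theta),I)$ when $F$
is $J^{1/2}$-Lipschitz, and for natural exponential families on $\R^d$ whose
Fisher information is at most $JI$. By Jensen's inequality, it survives any
further random transformation which does not involve $\theta$. It therefore
covers arbitrarily complicated simulators which depend on $\theta$ through
such a latent layer.

The product $\kappa=CJ$ plays the role of prior variance times Fisher
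information. It does not increase when independent copies of a model, each
with its own parameters, are combined.

\begin{theorem}
\label{thm:main}
Suppose Assumption \ref{a:model} holds, the cut-off is simple, and
$\alpha_\delta\ge\alpha_*>0$. Then, for every dissimilarity $T$, proposal $q$
and function $f$,
\[
  c_\delta\ge\alpha_*^{1+2\kappa}
  \qquad\text{and}\qquad
  G_\delta(f)\le M\alpha_*^{-(1+2\kappa)}.
\]
\end{theorem}

All proofs are in the Appendix. The first inequality implies
$\pi_\delta\le\alpha_*^{-(1+2\kappa)}\pr$. Hence the density sampled by the
tuned chain is at most a constant multiple of the prior, even if
$\pi_\epsilon$ is concentrated on a set of exponentially small prior
probability. For $\kappa=1$ and $\alpha_*=0.1$, the gain is at most $1000M$ in
every dimension.

Theorem \ref{thm:main} says little for a very diffuse prior, because $\kappa$
is then large. The limiting case of a flat prior has its own bound. There is
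no rejection sampler in this case, and we work with
\[
  V_\delta(f)=c_\epsilon\sigma_\delta^2(f)/\var_{\pi_\epsilon}(f).
\]
Informally, the chain is as efficient as rejection sampling from a uniform
distribution on a region of volume $V_\delta(f)$ which covers the posterior.

\begin{theorem}
\label{thm:flat}
Suppose $\pr\equiv1$ on $\mathsf{T}=\R^d$, Assumption \ref{a:model}(ii) holds,
the cut-off is simple, and $\alpha_\delta\ge\alpha_*\in(0,1)$. Then, for every
$T$, $q$ and $f$,
\[
  V_\delta(f)\ge\frac{\alpha_*}{M}
  \bigg\{\frac{\pi e\,d}{2J\log(1/\alpha_*)}\bigg\}^{d/2}.
\]
\end{theorem}

\section{Gaussian models}
\label{sec:gauss}

We next take $g(\uarg\mid\theta)=N(\theta,I)$ on $\R^d$, so that $J=1$, and
let $A_\epsilon$ be the Euclidean ball of radius $\epsilon$ around $y^*$. This
is the $d$-dimensional version of the first example of Vihola and Franks
(2020). We denote the standard normal distribution function by $\Phi$, put
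$\bPhi=1-\Phi$, and write $a_d\asymp b_d$ if $a_d/b_d$ lies between two
positive constants for all large $d$.

\subsection{Gaussian prior}
\label{sec:gauss-prior}

Let the prior be $N(0,\kappa I)$, with $\kappa>0$ fixed. Suppose that
$|y^*|^2/d\to1+\kappa$, as holds almost surely for data from the model, that
$\epsilon=\eta d^{1/2}$ with fixed $\eta\in(0,1/2]$, and that $f$ is linear.
For $\alpha_*\in(0,1)$, let $G_d^{\mathrm{all}}$ be the supremum of $G_w(f)$
over all proposals and kernels with $\alpha_w\ge\alpha_*$. Define
$G_d^{\mathrm{simple}}$ and $G_d^{\mathrm{lc}}$ by restricting $w$ to
indicators and to log-concave functions, respectively. The latter class
includes the Gaussian and Epanechnikov cut-offs applied to any norm of
$y-y^*$.

\begin{theorem}
\label{thm:gauss}
For fixed $\alpha_*\in(0,1)$, the following hold as $d\to\infty$:
\begin{enumerate}[(i)]
\item $G_d^{\mathrm{simple}}\to1/\bPhi(b_*)$, where $b_*$ is the unique
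  solution of
  \[
    \E\big[2\bPhi\{X/(1+2\kappa)^{1/2}\}\bigm|X\ge b_*\big]=\alpha_*,
    \qquad X\sim N(0,1).
  \]
  This limit equals $\alpha_*^{-(1+2\kappa)+o(1)}$ as $\alpha_*\to0$.
\item $\log G_d^{\mathrm{lc}}\asymp d^{1/2}$.
\item $\log G_d^{\mathrm{all}}\asymp d$. Simple cut-offs also attain this
  order if the constraint on the acceptance rate is removed.
\end{enumerate}
\end{theorem}

Part (i) shows that the exponent in Theorem \ref{thm:main} cannot be lowered
for any $\kappa$. The limit is roughly $200$ when $\kappa=1$ and
$\alpha_*=0.1$. It is approached by taking $A_\delta$ to be a half-space and
$q$ autoregressive. By (iii), the Markov chain can be exponentially more
efficient than rejection sampling. By (i) and (ii), this exponential advantage
is lost when any of the standard cut-offs is tuned to a fixed acceptance rate.

\subsection{Flat prior}
\label{sec:flat-prior}

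Now let $\pr\equiv1$, $y^*=0$, $f(\theta)=\theta_1$ and
$0<\epsilon=o(d^{1/2})$. For $\lambda>0$, let $V_d^*(\lambda)$ be the infimum
of $V_\delta(f)$ over all proposals and all sets $A_\delta\supset A_\epsilon$
of finite volume for which $\alpha_\delta\ge e^{-\lambda d}$. For $t>0$,
define
\[
  \mathcal{I}(t)=\frac{\operatorname{arsinh}(1/t)+t-(1+t^2)^{1/2}}{2},
  \qquad
  \Lambda(t)=\begin{cases}
    1, & t\le1,\\
    e^{t-1}/t, & 1\le t\le2,\\
    et/4, & t\ge2.
  \end{cases}
\]
The function $\mathcal{I}$ decreases strictly from infinity to zero, because
$2\mathcal{I}'(t)=1-(1+t^{-2})^{1/2}$. The function $\Lambda$ is continuous,
and strictly increasing on $[1,\infty)$.

\begin{theorem}
\label{thm:tradeoff}
The following hold as $d\to\infty$:
\begin{enumerate}[(i)]
\item For every $t>0$, we have $V_d^*(\mathcal{I}(t))^{2/d}\to8\pi\Lambda(t)$.
  Without any constraint on the acceptance rate,
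  $\liminf V_\delta(f)^{2/d}\ge8\pi$.
\item Fix $t\ge1$ and $s_0>0$. If $A_\delta$ is the Euclidean ball of radius
  $\delta=(td)^{1/2}$ around $y^*$, and
  $q(\theta,\uarg)=N(\theta,s_0^2d^{-1}I)$, then
  \[
    \alpha_\delta=e^{-d\,\mathcal{I}(t)+o(d)}
    \qquad\text{and}\qquad
    V_\delta(f)^{2/d}\to8\pi\Lambda(t).
  \]
\end{enumerate}
\end{theorem}

Thus the Euclidean distance and the conventionally scaled random walk are
optimal on the exponential scale, and the tolerance should be inflated to
$\delta\approx d^{1/2}$. The resulting value $(8\pi)^{d/2}$ equals
$\{\int N(\theta;0,I)^{1/2}\ud\theta\}^2$, which corresponds to the optimal
importance sampler of Fearnhead and Prangle (2012). The optimal exponent is
attainable if and only if
\[
  \lambda\ge\mathcal{I}(1)=\tfrac12\{\log(1+\sqrt2)+1-\sqrt2\},
\]
so the critical acceptance rate is $e^{-d\,\mathcal{I}(1)}\approx0.79^d$. By
Theorem \ref{thm:flat}, any fixed acceptance rate multiplies the optimal
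variance by at least $d^{d/2}e^{-O(d)}$. Since $\mathcal{I}(t)\sim1/(4t)$ as
$t\to\infty$, Theorem \ref{thm:tradeoff} also shows that the constant
$\pi e/2$ in Theorem \ref{thm:flat} is the best possible.

\section{One cut-off for all tolerances}
\label{sec:universal}

The results above show that no fixed acceptance rate identifies a good
$\delta$ in all dimensions. One alternative is to let the chain spread its
time over all tolerances. The following cut-off is the analogue of the `$1/k$
ensemble' of Hesselbo and Stinchcombe (1995), who observed that this ensemble
is within a logarithmic factor of any monotone weighting of the energy. The
theorem combines their observation with the variance ordering of Franks and
Vihola (2020), and does not need Assumption \ref{a:model}.

\begin{theorem}
\label{thm:universal}
Suppose the prior is proper, and let
$w(y)=c_\epsilon/c_{\max\{T(y),\epsilon\}}$, where $c_t=m(A_t)$. Then, for
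every $f$ and every proposal $q$, common to all the chains,
\[
  G_w(f)\ge\frac{\sup_{\delta\ge\epsilon}G_\delta(f)}
  {(1+M)\{1+\log(1/c_\epsilon)\}}
  \qquad\text{and}\qquad
  \alpha_w\ge\frac{\sup_{\delta\ge\epsilon}\alpha_\delta}
  {1+\log(1/c_\epsilon)}.
\]
\end{theorem}

One chain therefore has both the best gain and the best acceptance rate, up to
a logarithmic factor. The cut-off depends on the model only through the prior
predictive distribution function $t\mapsto c_t$ of the dissimilarity. In
practice this would have to be estimated, and the theorem does not include the
cost of doing so.

\section{Discussion}
\label{sec:discussion}

The closest earlier comparison that we know of is in Fearnhead and Prangle
(2012, Appendix A). They write the acceptance rate of the direct chain as that
of rejection sampling times a factor, and note that the factor is large for
local proposals and a peaked posterior. Theorem \ref{thm:main} with
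$\delta=\epsilon$ limits this effect, as it gives
$\alpha_\epsilon\le c_\epsilon^{1/(1+2\kappa)}$. Lee and \L{}atuszy\'nski
(2014) show that the chain often fails to be variance bounding, which is a
phenomenon of the tails in a fixed model. Barber et al.\ (2015) study the cost
of rejection sampling as $\epsilon\to0$, and Alsing et al.\ (2018) optimise
importance sampling proposals. These works do not relate the acceptance rate
of a post-corrected chain to its efficiency.

Li and Fearnhead (2018a,b) consider a fixed dimension and a growing sample
size. They show that a non-vanishing acceptance rate is compatible with
efficient point estimation and, after regression adjustment, with calibrated
uncertainty. Their results concern how large $\epsilon$ may be taken, whereas
ours concern the cost of reaching a given $\epsilon$. The proof of Theorem
\ref{thm:main} applies unchanged when $f$ depends also on $y$, so it covers
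regression-adjusted functions with fixed coefficients.

Our results do not conflict with the good performance of $\alpha_*=0.1$
reported by Vihola and Franks (2020). Their examples have one and three
parameters and diffuse priors, and our bounds are not restrictive there. The
results show that the rule does not carry over to models with many parameters.

Mathematically, Theorem \ref{thm:main} rests on a small-set expansion
inequality for the simulator, Lemma \ref{lem:expansion} below. In the Gaussian
model this inequality follows from the hypercontractivity theorem of Nelson
(1973), and Ahlswede and G\'acs (1976) studied hypercontractivity of product
channels. Our proof uses Herbst's argument, in the form given by Aida et al.\
(1994).

We have not determined the constants in Theorem \ref{thm:gauss}(ii) and (iii),
nor the subexponential factors in Theorem \ref{thm:tradeoff}. The latter would
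be needed to turn $0.79^d$ into a numerical recommendation for moderate $d$.

\appendix
\section*{Appendix}

Write $x=(\theta,y)$ and $x'=(\theta',y')$, and define the symmetric measure
\[
  F_w(\ud x,\ud x')=
  \min\{\pr(\theta)q(\theta,\theta')w(y),\,
  \pr(\theta')q(\theta',\theta)w(y')\}
  \,\ud\theta\,g_\theta(\ud y)\,\ud\theta'\,g_{\theta'}(\ud y').
\]
Its total mass is $c_w\alpha_w$. Let
$D_w(u)=\frac12\int\{u(x)-u(x')\}^2F_w(\ud x,\ud x')$ and
$h=\bar f1_{A_\epsilon}/w$, and put
\[
  v_w=(c_w/c_\epsilon)^2\tilde\pi_w(h^2)
  =c_\epsilon^{-1}\tilde\pi_\epsilon(\bar f^2c_w/w).
\]
By reversibility,
$\sigma_w^2(f)=v_w\int(1+z)(1-z)^{-1}e_h(\ud z)$, where $e_h$ is the
normalised spectral measure of $h$. Since $1+(1+z)/(1-z)=2/(1-z)$, this gives
the standard variational formula
\begin{equation}
  \sigma_w^2(f)+v_w=\frac{2c_w}{c_\epsilon^2}
  \sup_{u\text{ bounded}}
  \big\{2\mu(\bar f1_{A_\epsilon}u)-D_w(u)\big\}.
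  \label{eq:var}
\end{equation}

\begin{lemma}
\label{lem:general}
For every proposal and kernel:
\begin{enumerate}[(i)]
\item $c_w\alpha_w\le\int_0^1\pr(S_z^2)\ud z$, where
  $S_z(\theta)=g_\theta(w>z)$. In particular,
  $c_\delta\alpha_\delta\le\pr(L_\delta^2)$.
\item $\sigma_w^2(f)\ge v_w/M$. In particular, $G_\delta(f)\le M/c_\delta$ and
  $V_\delta(f)\ge c_\delta/M$.
\item If $w\ge\beta1_{A_\delta}$ with $\beta>0$, and
  $R=c_w/(\beta c_\delta)$, then $\alpha_w\ge\alpha_\delta/R$ and
  $\sigma_w^2(f)\le(1+M)R\,\sigma_\delta^2(f)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $a,b>0$ and independent $Y\sim g_\theta$ and $Y'\sim g_{\theta'}$,
\[
  \E\min\{aw(Y),bw(Y')\}
  =\int_0^\infty S_{z/a}(\theta)S_{z/b}(\theta')\ud z
  \le\frac12\int_0^1\{aS_z^2(\theta)+bS_z^2(\theta')\}\ud z.
\]
Take $a=\pr(\theta)q(\theta,\theta')$ and $b=\pr(\theta')q(\theta',\theta)$,
and integrate over $\theta$ and $\theta'$ to obtain (i).

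Because $h$ vanishes outside $A_\epsilon$ and $F_w$ is symmetric,
\[
  \int|h(x)h(x')|\,\ud F_w
  \le\int h^2(x)1_{A_\epsilon}(y')\,\ud F_w
  \le\ell\,c_w\tilde\pi_w(h^2).
\]
Rejections contribute a non-negative term to the lag-one autocovariance of
$h$, so $\int z\,e_h(\ud z)\ge-\ell$. Part (ii) follows from Jensen's
inequality, as $(1+z)/(1-z)$ is convex and increasing. For the simple cut-off,
$v_\delta=(c_\delta/c_\epsilon)\var_{\pi_\epsilon}(f)$.

Part (iii) is the comparison argument of Franks and Vihola (2020). We have
$F_w\ge\beta F_\delta$, which gives the claim on acceptance rates. By
\eqref{eq:var} and a rescaling of $u$, it also gives
$\sigma_w^2(f)\le R\{\sigma_\delta^2(f)+v_\delta\}$, and we apply (ii).
\end{proof}

\begin{lemma}
\label{lem:expansion}
Suppose Assumption \ref{a:model}(ii) holds. Suppose either that Assumption
\ref{a:model}(i) holds and $B=1$, or that $\pr\equiv1$ on $\R^d$, $C>0$ is
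arbitrary and $B=(2\pi e^2C)^{d/2}$. If $0<m(A)<\infty$ and
$L(\theta)=g_\theta(A)$, then
\[
  \pr(L^2)\le m(A)\{m(A)/B\}^{1/(1+2CJ)}.
\]
\end{lemma}

\begin{proof}
The function $L$ is positive by mutual absolute continuity. Put
$\xi=(-2\log L)^{1/2}$ and $z=J^{1/2}|\theta-\theta'|>0$. H\"older's
inequality gives $L(\theta)\le L(\theta')^{1-1/p}e^{(p-1)z^2/2}$, that is,
\[
  \xi^2(\theta)\ge(1-1/p)\{\xi^2(\theta')-pz^2\},\qquad p>1.
\]
If $\xi(\theta')>z$, the choice $p=\xi(\theta')/z$ yields
$\xi(\theta)\ge\xi(\theta')-z$, and otherwise this inequality is trivial.
Hence $\xi$ is $J^{1/2}$-Lipschitz, and we may extend it to a non-negative
function on $\R^d$ with the same property. Consequently,
$|\nabla L^{p/2}|^2\le(p^2J/2)L^p\log(1/L)$ almost everywhere.

In both cases of the lemma,
\[
  \Ent(u^2)+\pr(u^2)\log B\le2C\,\pr(|\nabla u|^2).
\]
In the flat case this is the Euclidean logarithmic Sobolev inequality, valid
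for $u\in H^1(\R^d)$ (Lieb and Loss, 2001, Theorem 8.14). We apply it to
$u=L^{p/2}$ with $p>1$, which is allowed because $L^p\log(1/L)$ is bounded by
a multiple of $L$. With $Z(p)=\pr(L^p)$ and $\kappa=CJ$, we obtain
\[
  pZ'(p)-Z(p)\log\{Z(p)/B\}\le-\kappa p^2Z'(p).
\]
This says that $(\kappa+1/p)\log\{Z(p)/B\}$ has a non-positive derivative for
$p>1$. Compare $p=2$ with $p\downarrow1$, and note that $Z(1)=m(A)$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:main} and \ref{thm:flat}]
Lemma \ref{lem:general}(i) and Lemma \ref{lem:expansion} give
$c_\delta\ge B\alpha_*^{1+2CJ}$. In the flat case, choose
$C=d/\{4J\log(1/\alpha_*)\}$, so that $\alpha_*^{2CJ}=e^{-d/2}$. Both theorems
now follow from Lemma \ref{lem:general}(ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:universal}]
If $Y\sim m$, then $c_{T(Y)}$ is stochastically at least as large as a uniform
variable. Therefore
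$c_w\le\int_0^1\min(1,c_\epsilon/z)\ud z=c_\epsilon\{1+\log(1/c_\epsilon)\}$.
Apply Lemma \ref{lem:general}(iii) with $\beta=c_\epsilon/c_\delta$.
\end{proof}

For the Gaussian models we need finer bounds for the simple cut-off. Let
\[
  K(\theta,\theta')=\min\{q(\theta,\theta'),\,
  \pr(\theta')q(\theta',\theta)/\pr(\theta)\},
  \qquad a=KL_\delta.
\]
The kernel $K$ is sub-Markov and reversible with respect to the prior, so it
is a contraction of $L^2(\pr)$. The function $a(\theta)$ is the probability of
acceptance from $\theta$. The split in part (ii) below parallels the
autocorrelation formula of Vihola and Franks (2020, Section 3), and the
spectral gap estimate resembles that for the proximal sampler (Chen et al.,
2022).

\begin{lemma}
\label{lem:simple}
For the simple cut-off:
\begin{enumerate}[(i)]
\item $c_\epsilon\sigma_\delta^2(f)\ge(1-\ell)\,c_\delta\,
  \pi_\epsilon\{\bar f^2/(a+L_\epsilon)\}$.
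\item Suppose that $K(\theta,\uarg)=N(r\theta,s^2I)$ with $r\in(0,1]$ and
  $s>0$, that $L_\delta$ is log-concave, and that the probability
  $\nu\propto a\pi_\delta$ satisfies the Poincar\'e inequality
  $\var_\nu(u)\le C_\nu\nu(|\nabla u|^2)$. Then, with
  $\gamma=s^2/\{2(C_\nu+s^2)\}$,
  \[
    c_\epsilon\sigma_\delta^2(f)\le c_\delta\,\pi_\epsilon\bigg[\bar f^2
    \bigg\{\frac2a\Big(1+\frac{L_\epsilon}{\gamma L_\delta}\Big)-1\bigg\}
    \bigg].
  \]
\end{enumerate}
\end{lemma}

\begin{proof}
For $u=\psi(\theta)1_{A_\epsilon}(y)$, the contraction property gives
\[
  D_\delta(u)=\pr(\psi^2L_\epsilon a)
  -\pr\{\psi L_\epsilon K(\psi L_\epsilon)\}
  \le c_\epsilon\pi_\epsilon\{\psi^2(a+L_\epsilon)\}.
\]
Taking for $\psi$ truncations of $\bar f/(a+L_\epsilon)$, we see that the
supremum in \eqref{eq:var} is at least
$c_\epsilon\pi_\epsilon\{\bar f^2/(a+L_\epsilon)\}$. By Lemma
\ref{lem:general}(ii), the left-hand side of \eqref{eq:var} is at most
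$2\sigma_\delta^2(f)/(1-\ell)$. This proves (i).

For (ii), consider the $\nu$-reversible kernel
$Q(\theta,\theta')=K(\theta,\theta')L_\delta(\theta')/a(\theta)$. The
covariance of $Q(\theta,\uarg)$ is at most $s^2I$, by log-concavity of
$L_\delta$ (Brascamp and Lieb, 1976). For bounded $\psi$ we have
$\nabla Q\psi(\theta)=rs^{-2}\,
\mathrm{cov}_{Q(\theta,\cdot)}\{\psi(\theta'),\theta'\}$, and so
\[
  |\nabla Q\psi|^2\le s^{-2}\{Q(\psi^2)-(Q\psi)^2\}.
\]
If $\nu(\psi)=0$, the Poincar\'e inequality yields
$\|Q\psi\|^2\le C_\nu s^{-2}(\|\psi\|^2-\|Q\psi\|^2)$ in $L^2(\nu)$. Therefore
$\|Q\psi\|\le(1-2\gamma)^{1/2}\|\psi\|\le(1-\gamma)\|\psi\|$.

Given a bounded $u$, let $\psi(\theta)$ be its conditional mean given $\theta$
under $\tilde\pi_\delta$. Adding a constant to $u$ does not change the
expression maximised in \eqref{eq:var}, so we may assume $\nu(\psi)=0$. Then
\begin{align*}
  D_\delta(u)/c_\delta
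  &=\tilde\pi_\delta\{a(u-\psi)^2\}+\pi_\delta\{a\psi(\psi-Q\psi)\}
  \ge\tilde\pi_\delta\{a(u-\psi)^2\}+\gamma\pi_\delta(a\psi^2),\\
  \mu(\bar f1_{A_\epsilon}u)/c_\delta
  &=\tilde\pi_\delta\{\bar f1_{A_\epsilon}(u-\psi)\}
  +\pi_\delta(\bar f\psi L_\epsilon/L_\delta).
\end{align*}
Maximising pointwise over $u-\psi$ and over $\psi$ bounds the supremum in
\eqref{eq:var} by
$c_\epsilon\pi_\epsilon[\bar f^2\{1+L_\epsilon/(\gamma L_\delta)\}/a]$, which
gives (ii).
\end{proof}

In both models of Section \ref{sec:gauss},
$\ell=\P(\chi_d^2\le\epsilon^2)\to0$, and so $M\to1$. We use freely that
marginals and convolutions of log-concave functions are log-concave.

\begin{proof}[Proof of Theorem \ref{thm:gauss}]
Put $\rho=\kappa/(1+\kappa)$ and $\Gamma=1+2\kappa=(1+\rho)/(1-\rho)$. For
standard normal $X$ and $X'$, jointly normal with correlation $z\in(0,1)$,
splitting according to which variable is smaller gives
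\[
  \Psi_z(b)=\P(X'\ge b\mid X\ge b)
  =\E\big[2\bPhi\big(X\{(1-z)/(1+z)\}^{1/2}\big)\bigm|X\ge b\big].
\]
This is continuous in $(z,b)$, and decreases strictly from one to zero in $b$.
Thus $\Psi_\rho(b_*)=\alpha_*$ has a unique solution. As $b\to\infty$, we have
$\log\Psi_\rho(b)\sim-b^2/(2\Gamma)$ and $\log\bPhi(b)\sim-b^2/2$, which
proves the last sentence of (i).

\emph{Upper bound in (i).}
Two conditionally independent draws $Y,Y'$ given $\theta\sim\pr$ have marginal
law $m=N(0,(1+\kappa)I)$ and coordinatewise correlation $\rho$. By the theorem
of Borell (1985), half-spaces maximise $\P(Y\in A,Y'\in A)$ among sets with
given $m(A)$. If $c_\delta=\bPhi(b)$, Lemma \ref{lem:general}(i) therefore
gives $\alpha_\delta\le\Psi_\rho(b)$. Hence $\alpha_\delta\ge\alpha_*$ forces
$b\le b_*$, and $G_\delta(f)\le M/\bPhi(b_*)$ by Lemma \ref{lem:general}(ii).

\emph{Upper bounds in (ii) and (iii).}
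Since $\pi_\epsilon$ is log-concave and $f$ is linear,
$\pi_\epsilon(\bar f^4)\le k_0\pi_\epsilon(\bar f^2)^2$ with a universal
constant $k_0$. For $p\ge1$, let $E$ be the set on which $w/c_w$ exceeds
$(4k_0/c_\epsilon)^{1/p}\|w/c_w\|_{L^p(m)}$. Markov's inequality gives
$\tilde\pi_\epsilon(E)\le m(E)/c_\epsilon\le1/(4k_0)$, and so
$\tilde\pi_\epsilon(\bar f^21_E)\le\pi_\epsilon(\bar f^2)/2$ by the
Cauchy--Schwarz inequality. Restricting the integral defining $v_w$ to the
complement of $E$, we obtain from Lemma \ref{lem:general}(ii) that
\begin{equation}
  G_w(f)\le2M(4k_0/c_\epsilon)^{1/p}\|w/c_w\|_{L^p(m)}.
  \label{eq:lp}
\end{equation}
The volume of $A_\epsilon$, and the density of $m$ on it, are both at least
$e^{-O(d)}$. Hence $\log(1/c_\epsilon)=O(d)$, and $p=1$ gives the upper bound
in (iii).

Suppose now that $w$ is log-concave and $\alpha_w\ge\alpha_*$. Define the
quantile function $H(x)=\sup\{z:m(\log w\ge z)\ge\bPhi(x)\}\in[-\infty,0]$. It
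is non-decreasing and right-continuous, and $w(Y)$ with $Y\sim m$ has the law
of $e^{H(X)}$ with $X\sim N(0,1)$. Ehrhard's (1983) inequality states that
$\Phi^{-1}\circ m$ is concave under Minkowski averages of convex sets. Applied
to the level sets of $w$, it shows that $H$ is concave (cf.\ Paouris and
Valettas, 2018).

Let $x_0$ maximise $H(x)-x^2/2$. Then $x_0\ge0$, and by concavity $x_0$ also
maximises $H(x)-x_0x$. Let $\tilde X$ have density
\[
  N(x;0,1)e^{H(x)}/c_w\propto N(x;x_0,1)e^{H(x)-x_0x}.
\]
The last factor is non-decreasing on $(-\infty,x_0]$, so
$\P(\tilde X\le x_0/2)\le2\bPhi(x_0/2)\le e^{-x_0^2/8}$. By Lemma
\ref{lem:general}(i), Lemma \ref{lem:expansion} and Fubini's theorem,
\[
  \alpha_*\le\frac1{c_w}\int_0^1m(w>z)^{1+1/\Gamma}\ud z
  =(1+1/\Gamma)\,\E\{\bPhi(\tilde X)^{1/\Gamma}\}
  \le4e^{-x_0^2/(8\Gamma)}.
\]
Thus $x_0$ is bounded in terms of $\alpha_*$ and $\kappa$ alone. From
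$c_w\ge e^{H(x_0)}\bPhi(x_0)$ and $H(x)\le H(x_0)+x_0(x-x_0)$, we get
$\|w/c_w\|_{L^p(m)}\le e^{px_0^2/2}/\bPhi(x_0)$. The choice $p=d^{1/2}$ in
\eqref{eq:lp} gives the upper bound in (ii).

\emph{A family of chains.}
Fix $r\in(0,1)$, and let $q(\theta,\uarg)=N(r\theta,s^2I)$ with
$s^2=\kappa(1-r^2)$. This proposal is reversible with respect to the prior, so
$K=q$. With $\omega=y^*/|y^*|$ and $X(y)=\omega^\top y/(1+\kappa)^{1/2}$, take
\[
  A_\delta=\{y:X(y)\ge b\},
  \qquad b\le b_d=r\rho\,d^{1/2}/\{4(1+\kappa)^{1/2}\}.
\]
For large $d$, every $y\in A_\epsilon$ has $\omega^\top y\ge d^{1/2}/2$, so
$A_\epsilon\subset A_\delta$. We have $c_\delta=\bPhi(b)$ and
$\alpha_\delta=\Psi_{r\rho}(b)$. We claim that
\begin{equation}
  G_\delta(f)\ge\{1-o(1)\}/c_\delta,\qquad\text{uniformly in }b\le b_d.
  \label{eq:halfspace}
\end{equation}

Both $L_\delta$ and $a$ are log-concave. By the Brascamp--Lieb inequality,
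Lemma \ref{lem:simple}(ii) applies with $C_\nu=\kappa$, so $\gamma$ does not
depend on $d$ or $b$. Under $\tilde\pi_\epsilon$, the law of $\theta$ given
$y$ is $N(\rho y,\rho I)$. Write
$\omega^\top\theta=\rho\,\omega^\top y+\rho^{1/2}W$, where $W\sim N(0,1)$ is
independent of $y$. Put $W_d=\rho\,d^{1/2}/4+\rho^{1/2}W$ and
$\zeta=r(1+s^2)^{-1/2}<1$. Then
\begin{align*}
  L_\delta(\theta)&=\Phi\{\omega^\top\theta-b(1+\kappa)^{1/2}\}\ge\Phi(W_d),\\
  a(\theta)&=\Phi\big[\{r\omega^\top\theta-b(1+\kappa)^{1/2}\}
  (1+s^2)^{-1/2}\big]\ge\Phi(\zeta W_d).
\end{align*}
Consequently $c_\epsilon\sigma_\delta^2(f)\le
c_\delta\,\tilde\pi_\epsilon\{\bar f^2(1+R_d)\}$, where
\[
  R_d=\frac{2}{\Phi(\zeta W_d)}
  \Big[1+\gamma^{-1}\min\{1,\ell/\Phi(W_d)\}\Big]-2\ge0.
\]
For each value of $W$ we have $R_d\to0$. Moreover, $R_d$ is dominated by a
multiple of $1/\Phi(\zeta\rho^{1/2}W)$, which has a finite $p$th moment for
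some $p>1$, because $\zeta^2\rho<1$. Hence $\|R_d\|_p\to0$. Given $y$, the
variable $\bar f$ is normal, so its higher moments are controlled by its
second moment. H\"older's inequality gives
$\E(\bar f^2R_d\mid y)\le k_p\|R_d\|_p\,\E(\bar f^2\mid y)$, with $k_p$
depending only on $p$. This proves \eqref{eq:halfspace}.

\emph{Lower bounds.}
For (i), fix $b<b_*$, and choose $r$ so close to one that
$\Psi_{r\rho}(b)\ge\alpha_*$. By \eqref{eq:halfspace},
$\liminf G_d^{\mathrm{simple}}\ge1/\bPhi(b)$, and we let $b\uparrow b_*$.

For the other parts take $r=1/2$ and $b=b_d$. Then
$1/c_\delta\ge e^{b_d^2/2}$, and \eqref{eq:halfspace} proves the claim on
simple cut-offs in (iii). Next let $w=\max(1_{A_\delta},kc_\delta)$ with
$k=\alpha_*/(1-\alpha_*)$, so that $w\le1$ for large $d$. Then
$c_w\le(1+k)c_\delta$ and $\alpha_w\ge kc_\delta/c_w\ge\alpha_*$. Lemma
\ref{lem:general}(iii) gives $G_w(f)\ge G_\delta(f)/\{(1+M)(1+k)\}$, which
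completes (iii).

Finally, consider the log-concave kernel $w(y)=\exp[z\min\{X(y)-b_d,0\}]$,
with $z>0$. As $d\to\infty$, its acceptance rate tends to
$\E e^{z\min(X,X')}/\E e^{zX}$, where $X$ and $X'$ have correlation $r\rho$.
Fix $z$ so small that this limit exceeds $\alpha_*$. We have
$w\ge1_{A_\delta}$ and $c_w\le e^{z^2/2-zb_d}$. By Lemma
\ref{lem:general}(iii) and \eqref{eq:halfspace},
$G_w(f)\ge\{1/2-o(1)\}e^{zb_d-z^2/2}$, which completes (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tradeoff}]
Here $c_\delta$ is the volume of $A_\delta$. Let $A^\circ$ be the centred ball
of the same volume, denote its radius by $(t_dd)^{1/2}$, and put
$L^\circ(\theta)=g_\theta(A^\circ)$. By Stirling's formula,
$c_\delta=(2\pi et_d)^{d/2}e^{o(d)}$, uniformly in $t_d$. The density
$\pi_\epsilon$ is the average of $N(\theta;y,I)$ over $y\in A_\epsilon$. Thus
$\bar f=\theta_1$, $\var_{\pi_\epsilon}(f)\to1$, and
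\begin{equation}
  e^{-\epsilon^2/2}\le\pi_\epsilon(\theta)/N(\theta;0,I)
  \le e^{\epsilon|\theta|},
  \label{eq:sandwich}
\end{equation}
where the first inequality is Jensen's. We use the Riesz rearrangement
inequality in the following form: $\int_A\int_{A'}N(y-y';0,vI)\ud y\,\ud y'$
does not decrease when $A$ and $A'$ are replaced by centred balls of the same
volumes (Lieb and Loss, 2001, Theorem 3.7). If $k\in(0,1)$ is defined by
$t=2k/(1-k^2)$, then $\log(1/k)=\operatorname{arsinh}(1/t)$ and
\begin{equation}
  -2\mathcal{I}(t)=\log k+(1-k)/(1+k).
  \label{eq:param}
\end{equation}

\emph{Acceptance rate of an arbitrary chain.}
Use Lemma \ref{lem:general}(i), the Riesz inequality, and the bound
$1_{A^\circ}(y)\le\exp\{\beta(t_dd-|y|^2)/2\}$ for $\beta>0$. A Gaussian
integral gives
\[
  c_\delta\alpha_\delta
  \le\int_{A^\circ}\int_{A^\circ}N(y-y';0,2I)\ud y\,\ud y'
  \le e^{\beta t_dd}\Big\{\frac{\pi}{\beta(1+\beta)}\Big\}^{d/2}.
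\]
Take $\beta=(1-k)/(2k)$, with $k$ corresponding to $t_d$. Then
$\beta(1+\beta)=1/(2kt_d)$ and $\beta t_d=1/(1+k)$, so by \eqref{eq:param},
\begin{equation}
  \alpha_\delta\le\exp\{-d\,\mathcal{I}(t_d)+o(d)\}.
  \label{eq:acc-upper}
\end{equation}

\emph{Variance of an arbitrary chain.}
Fix $\tau\in[1,2]$, and suppose that either $\tau=1$ or $\tau\le t_d$. Let
$\psi(\theta)=e^{-(\tau-1)|\theta|^2/2}$. We first show that
\begin{equation}
  \int\psi(a+L_\epsilon)\le2\int\psi L^\circ
  \le c_\delta\,\tau^{-d/2}e^{-(\tau-1)d/2+o(d)}.
  \label{eq:rearr}
\end{equation}
For $\tau=1$ this holds because $K$ is symmetric and sub-Markov. For $\tau>1$,
let $D$ be a centred ball, and put $\chi=(K1_D+1_D)/2$. Then $0\le\chi\le1$,
the integral of $\chi$ is at most the volume of $D$, and
$\int_D(a+L_\epsilon)\le2\int\chi L_\delta$. By the bathtub principle (Lieb
and Loss, 2001, Theorem 1.14), $\int\chi L_\delta\le\int_{D'}L_\delta$ for a
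set $D'$ with the volume of $D$. By the Riesz inequality, this is at most
$\int_DL^\circ$. Integrating over the level sets $D$ of $\psi$ gives the first
inequality in \eqref{eq:rearr}. For the second,
\[
  \int\psi L^\circ
  =\tau^{-d/2}\int_{A^\circ}e^{-(\tau-1)|y|^2/(2\tau)}\ud y
  \le c_\delta\tau^{-d/2}\,d\int_0^1z^{d-1}e^{-(\tau-1)dz^2/2}\ud z.
\]
Because $z\le e^{(z^2-1)/2}$ and $\tau\le2$, we have
$z^{d-1}\le e^{1/2}e^{(\tau-1)d(z^2-1)/2}$ on $[0,1]$, and \eqref{eq:rearr}
follows.

By \eqref{eq:sandwich},
$\{\int|\theta_1|(\pi_\epsilon\psi)^{1/2}\}^2
\ge(8\pi)^{d/2}\tau^{-d}e^{o(d)}$. Lemma \ref{lem:simple}(i), the
Cauchy--Schwarz inequality and \eqref{eq:rearr} now yield
\begin{equation}
  V_\delta(f)\ge e^{o(d)}c_\delta
  \frac{\{\int|\theta_1|(\pi_\epsilon\psi)^{1/2}\}^2}{\int\psi(a+L_\epsilon)}
  \ge(8\pi e^{\tau-1}/\tau)^{d/2}e^{o(d)}.
  \label{eq:v-lower}
\end{equation}
The case $\tau=1$ is the unconstrained bound in (i). We also have
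$V_\delta(f)\ge c_\delta/M=(2\pi et_d)^{d/2}e^{o(d)}$ by Lemma
\ref{lem:general}(ii). Together with \eqref{eq:v-lower} and the continuity of
$\Lambda$, this shows that, for any sequence of chains,
\begin{equation}
  \liminf t_d\ge t\quad\text{implies}\quad
  \liminf V_\delta(f)^{2/d}\ge8\pi\Lambda(t).
  \label{eq:implication}
\end{equation}
By \eqref{eq:acc-upper}, the premise holds if
$\alpha_\delta\ge e^{-d\,\mathcal{I}(t)}$. This proves the lower bound in (i).

\emph{Acceptance rate of the chain in (ii).}
For fixed $k\in(0,1)$ and $z\in\R^d\setminus\{0\}$, the cap
$\{y:|y|\le\delta,\ y^\top z\ge k\delta|z|\}$ contains a cone of height
$(1-k)\delta$ and base radius $(1-k^2)^{1/2}\delta$. Its volume is therefore
at least $\{2\pi et(1-k^2)\}^{d/2}e^{o(d)}$, and on it
\begin{equation}
  |y-z|^2\le\delta^2+|z|^2-2k\delta|z|.
  \label{eq:cap}
\end{equation}
Put $s^2=s_0^2/d$, and note that
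$N(\uarg;0,(v+s^2)I)\ge e^{-s_0^2/2}N(\uarg;0,vI)$ for $v\ge1$. We have
\[
  c_\delta\alpha_\delta=\int_{A_\delta}\int_{A_\delta}
  N(y-z;0,(2+s^2)I)\ud y\,\ud z.
\]
Restrict $z$ to the shell $|z|\ge(1-1/d)\delta$, which holds at least half of
the volume, and restrict $y$ to the cap with $t=2k/(1-k^2)$. Then
$|y-z|^2\le2(1-k)td+O(1)$, and by \eqref{eq:param},
\[
  (2/d)\log\alpha_\delta\ge\log\{et(1-k^2)/2\}-(1-k)t+o(1)
  =-2\mathcal{I}(t)+o(1).
\]
This matches \eqref{eq:acc-upper}.

\emph{Variance of the chain in (ii).}
The probability $\nu\propto aL_\delta$ is log-concave. As $a$ is a
non-increasing function of $|\theta|$, we have
$\nu(|\theta|^2)\le\pi_\delta(|\theta|^2)\le(t+1)d$. The Poincar\'e constant
of a log-concave probability is at most a universal multiple of its second
moment (Kannan et al., 1995; Bobkov, 1999). Lemma \ref{lem:simple}(ii)
therefore applies with $1/\gamma=O(d^2)$. Since $a\ge e^{-s_0^2/2}L_\delta$,
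\[
  V_\delta(f)\le e^{o(d)}c_\delta\,\pi_\epsilon(|\theta|^2/L_\delta).
\]
Let $\tau=\min(t,2)$. Apply \eqref{eq:cap} to the ball of radius
$(\tau d)^{1/2}$, which is contained in $A_\delta$, with $z=\theta$ and
$k=2^{-1/2}$. Uniformly in $\theta$,
\[
  L_\delta(\theta)\ge e^{o(d)}(\pi e\tau)^{d/2}N(\theta;0,I)
  \exp\{-\tau d/2+(\tau d/2)^{1/2}|\theta|\}.
\]
By polar coordinates and Stirling's formula, as $\epsilon=o(d^{1/2})$,
\[
  \int|\theta|^2\exp[-\{(\tau d/2)^{1/2}-\epsilon\}|\theta|]\,\ud\theta
  =\{4\pi/(e\tau)\}^{d/2}e^{o(d)}.
\]
Combining the last three displays with \eqref{eq:sandwich}, we obtain
\[
  \limsup V_\delta(f)^{2/d}\le8\pi te^{\tau-1}/\tau^2=8\pi\Lambda(t).
\]
With \eqref{eq:implication}, this proves (ii). For the upper bound in (i),
apply (ii) with any $t'>\max(t,1)$. The acceptance rate of that chain
eventually exceeds $e^{-d\,\mathcal{I}(t)}$, and we let
$t'\downarrow\max(t,1)$.
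\end{proof}

\section*{References}
\begingroup
\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Ahlswede, R. and G\'acs, P. (1976). Spreading of sets in product spaces and
hypercontraction of the Markov operator. \emph{Ann. Probab.} 4, 925--939.

Aida, S., Masuda, T. and Shigekawa, I. (1994). Logarithmic Sobolev
inequalities and exponential integrability. \emph{J. Funct. Anal.} 126,
83--101.

Alsing, J., Wandelt, B. D. and Feeney, S. M. (2018). Optimal proposals for
approximate Bayesian computation. arXiv:1808.06040.

Bakry, D., Gentil, I. and Ledoux, M. (2014). \emph{Analysis and Geometry of
Markov Diffusion Operators}. Springer.

Barber, S., Voss, J. and Webster, M. (2015). The rate of convergence for
approximate Bayesian computation. \emph{Electron. J. Stat.} 9, 80--105.

Bobkov, S. G. (1999). Isoperimetric and analytic inequalities for log-concave
probability measures. \emph{Ann. Probab.} 27, 1903--1921.

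Borell, C. (1985). Geometric bounds on the Ornstein--Uhlenbeck velocity
process. \emph{Z. Wahrsch. Verw. Gebiete} 70, 1--13.

Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn--Minkowski
and Pr\'ekopa--Leindler theorems, including inequalities for log concave
functions, and with an application to the diffusion equation.
\emph{J. Funct. Anal.} 22, 366--389.

Bun, M. and Steinke, T. (2016). Concentrated differential privacy:
simplifications, extensions, and lower bounds. In \emph{Theory of
Cryptography}, 635--658.

Chen, Y., Chewi, S., Salim, A. and Wibisono, A. (2022). Improved analysis for
a proximal algorithm for sampling. In \emph{Conference on Learning Theory}.

Ehrhard, A. (1983). Sym\'etrisation dans l'espace de Gauss.
\emph{Math. Scand.} 53, 281--301.

Fearnhead, P. and Prangle, D. (2012). Constructing summary statistics for
approximate Bayesian computation: semi-automatic approximate Bayesian
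computation. \emph{J. R. Stat. Soc. B} 74, 419--474.

Franks, J. and Vihola, M. (2020). Importance sampling correction versus
standard averages of reversible MCMCs in terms of the asymptotic variance.
\emph{Stochastic Process. Appl.} 130, 6157--6183.

Hesselbo, B. and Stinchcombe, R. B. (1995). Monte Carlo simulation and global
optimization without parameters. \emph{Phys. Rev. Lett.} 74, 2151--2155.

Kannan, R., Lov\'asz, L. and Simonovits, M. (1995). Isoperimetric problems for
convex bodies and a localization lemma. \emph{Discrete Comput. Geom.} 13,
541--559.

Lee, A. and \L{}atuszy\'nski, K. (2014). Variance bounding and geometric
ergodicity of Markov chain Monte Carlo kernels for approximate Bayesian
computation. \emph{Biometrika} 101, 655--671.

Li, W. and Fearnhead, P. (2018a). On the asymptotic efficiency of approximate
Bayesian computation estimators. \emph{Biometrika} 105, 285--299.

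Li, W. and Fearnhead, P. (2018b). Convergence of regression-adjusted
approximate Bayesian computation. \emph{Biometrika} 105, 301--318.

Lieb, E. H. and Loss, M. (2001). \emph{Analysis}, 2nd ed. American
Mathematical Society.

Marjoram, P., Molitor, J., Plagnol, V. and Tavar\'e, S. (2003). Markov chain
Monte Carlo without likelihoods. \emph{Proc. Natl. Acad. Sci. USA} 100,
15324--15328.

Nelson, E. (1973). The free Markoff field. \emph{J. Funct. Anal.} 12,
211--227.

Paouris, G. and Valettas, P. (2018). A Gaussian small deviation inequality for
convex functions. \emph{Ann. Probab.} 46, 1441--1454.

Roberts, G. O., Gelman, A. and Gilks, W. R. (1997). Weak convergence and
optimal scaling of random walk Metropolis algorithms.
\emph{Ann. Appl. Probab.} 7, 110--120.

Sherlock, C., Thiery, A. H., Roberts, G. O. and Rosenthal, J. S. (2015). On
the efficiency of pseudo-marginal random walk Metropolis algorithms.
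\emph{Ann. Statist.} 43, 238--275.

Vihola, M. and Franks, J. (2020). On the use of approximate Bayesian
computation Markov chain Monte Carlo with inflated tolerance and
post-correction. \emph{Biometrika} 107, 381--395. arXiv:1902.00412.

Wegmann, D., Leuenberger, C. and Excoffier, L. (2009). Efficient approximate
Bayesian computation coupled with Markov chain Monte Carlo without likelihood.
\emph{Genetics} 182, 1207--1218.

\endgroup

\end{document}
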